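\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Markovian Causal Models for\\ Uniformly Elliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal Bayesian network with finitely many variables can always be realized
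by structural equations with independent errors, so its interventional laws
extend to counterfactuals. We study the same question for uniformly elliptic
diffusions with bounded, uniformly continuous coefficients, over a finite time
horizon. Interventions set variables at an instant or hold them constant on an
interval. We ask for a generalized structural-equations model (GSEM), with a
separable probability space of contexts, that has the right law under every
intervention and is \emph{Markovian}: counterfactual pasts do not help to
predict the future. We show that (1) such a model exists if and only if an
adapted Wasserstein distance determined by the interventional laws is
separable; (2) it always exists if the diffusion matrix has modulus of
continuity $o(\sqrt r)$, but need not exist if the modulus is $O(\sqrt r)$, even
with three variables and a diagonal matrix; (3) if the diffusion matrix is
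H\"older with exponent greater than $1/2$ and the drift is H\"older, then, in
every dimension, the matrix has a rectangular square root whose stochastic
differential equation has a pathwise unique strong solution under every
intervention.
\end{abstract}

\section{Introduction}

An experimenter who can manipulate a noisy system learns a probability
distribution for each intervention. Questions of blame and explanation need
more than that. To ask whether a dose caused what happened on a particular
occasion, we must be able to say what a different dose would have done on the
same occasion. Structural-equations models (SEMs) supply the answer through a
\emph{context}, which fixes the outcomes of all interventions at once.

With finitely many variables, a suitable set of contexts can always be found.
Every causal Bayesian network is realized by an SEM with independent errors
\citep{DS93,Pearl00}. The reason is that a transition probability can be
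written as a function of its input and a fresh random number. The same device
represents a Markov chain by independent random maps \citep{Kifer86}, and
provides counterfactuals for longitudinal data in discrete time \citep{GR01}.

\citet{PH21} introduced \emph{generalized structural-equations models} (GSEMs)
in order to treat systems that have a variable for each instant of time. They
model ordinary differential equations as GSEMs, under interventions that reset a
variable at an instant or hold it fixed for a while. They also suggest that
randomness can be handled as it is in SEMs, by a probability on contexts. But
the argument that justifies this for SEMs proceeds one time step after another,
and in continuous time there is no next step. Given only the interventional laws
of a stochastic dynamical system, do the contexts exist?

If the system comes with a stochastic differential equation (SDE)
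$dX=b(X)\,dt+\Sigma(X)\,dW$ whose coefficients are Lipschitz, we can use the
path of the Brownian motion $W$ as the context. Causal interpretations of SDEs
start from equations that can be solved in this way \citep{HS14,BM26}. However,
the interventional laws depend only on the drift $b$ and the diffusion matrix
$a=\Sigma\Sigma^\top$. These laws are well defined whenever $a$ and $b$ are
bounded and uniformly continuous and $a$ is uniformly elliptic, even though $X$
need not then be a function of $W$. Nor does the failure of one equation settle
the matter. There might be a better square root of $a$, or contexts of an
entirely different kind.

We answer the question for this class of systems, over a finite time horizon.
We require the probability space of contexts to be separable, as it is when a
context is a countable list of real numbers. In place of independent errors, we
impose one of their consequences: given the past under an intervention, the
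pasts under other interventions tell us nothing more about its future. We call a
GSEM with these properties and the right laws a \emph{Markovian representation}.
Our results are as follows.
\begin{itemize}
\item A Markovian representation exists if and only if a certain distance
between interventions is separable (Theorem~\ref{thm:criterion}). The distance
involves only two interventions at a time.
\item If $a$ has modulus of continuity $o(\sqrt r)$, then a Markovian
representation exists (Theorem~\ref{thm:positive}). This is false with
$O(\sqrt r)$ in place of $o(\sqrt r)$ (Theorem~\ref{thm:negative}). In the
counterexample, the law of the outcome depends continuously on a dose, yet the
Markovian condition forces arbitrarily close doses to have outcomes that are far
apart with probability bounded below.
\item If $a$ is H\"older with exponent greater than $1/2$ and $b$ is H\"older
with any exponent, then Brownian paths can serve as contexts
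(Theorem~\ref{thm:equations}). We construct a square root $\Sigma$ of $a$ for
which the SDE has a pathwise unique strong solution, and continues to have one
when any of its variables are replaced by arbitrary nonanticipating inputs.
\end{itemize}

Thus independent errors, which never restrict the interventional laws of a
finite causal Bayesian network, do restrict them in continuous time. The third
result is also a statement about SDEs. The uniqueness theorem of \citet{YW71}
for H\"older coefficients is one-dimensional, and fails in higher dimensions
\citep{WY71}. For uniformly elliptic systems and exponents above $1/2$, we
recover its conclusion in every dimension by choosing the square root. The root
that we choose is deliberately rougher than $a$.

Section~\ref{sec:review} recalls GSEMs. Section~\ref{sec:diffusions} defines
Markovian representations and gives the criterion for their existence.
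Section~\ref{sec:threshold} locates the threshold, and
Section~\ref{sec:equations} constructs the equations. Section~\ref{sec:related}
discusses earlier work. The proofs are in the appendices.

\section{GSEMs: a review}
\label{sec:review}

We follow \citet{PH21}. A GSEM $M$ has a set of \emph{contexts}, a set of
\emph{endogenous variables}, and a set $\I$ of \emph{allowed interventions}. An
intervention assigns values to some of the endogenous variables. We write $I;I'$
for the intervention that performs both $I$ and $I'$, with $I'$ prevailing where
they conflict. For each context $\uu$ and each $I\in\I$, the model specifies a
set $M(\uu,I)$ of \emph{outcomes}. An outcome assigns values to all the
endogenous variables and must agree with $I$.

Fix $n\ge1$ and a horizon $T>0$. Our endogenous variables are the real-valued
variables $X_i^t$, for $1\le i\le n$ and $0\le t\le T$. We view an outcome as a
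function $X:[0,T]\to\RR^n$, where $X_i(t)$ is the value of $X_i^t$. The allowed
interventions are the finite compositions of \emph{point interventions}
$X_i^t\gets c$ and \emph{interval interventions} $X_i(s,t)\gets c$. The latter
sets $X_i^{t'}$ to $c$ for all $t'\in(s,t)$. An interval $(s,t)$ is
\emph{intervention-constant} for $I$ if each coordinate is either held at one
value throughout $(s,t)$ or not touched at all during $(s,t)$. Coordinates of
the second kind are \emph{free}.

An arbitrary GSEM may behave quite unlike an SEM. We call $M$ \emph{recursive}
if it has the following properties in every context.
\begin{description}
\item[Unique outcomes.] Each allowed intervention has exactly one outcome.
\item[Composition.] If the outcome of $I$ has $X_i(t)=c$, then
$I;X_i^t\gets c$ has the same outcome as $I$.
\item[Acyclicity.] The value $X_i(t)$ depends only on what $I$ does before time
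$t$ and what it does to $X_i^t$ itself.
\end{description}
These are the analogues of the axioms that characterize acyclic SEMs
\citep{Halpern00,HP22}. All the models that we construct are recursive. Our
impossibility result assumes only unique outcomes.

\section{Diffusion systems}
\label{sec:diffusions}

A \emph{diffusion system} is a pair $(a,b)$ of bounded, uniformly continuous
functions on $\RR^n$, where $b(x)\in\RR^n$ and $a(x)$ is a symmetric matrix with
$a(x)\ge2\lambda\,\Id$ for some fixed $\lambda>0$. For
$J\subseteq\{1,\dots,n\}$, let $x_J$, $b_J$, and $a_J$ denote the corresponding
subvectors and principal submatrix.

\subsection{Markovian representations}

As with ordinary differential equations, holding a coordinate fixed should
suspend its dynamics and leave the dynamics of the other coordinates alone. A
random function $X$ \emph{obeys} $(a,b)$ under $I$, relative to a filtration
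$(\F_t)$, if it is adapted and satisfies the following conditions.
\begin{description}
\item[SDE1.] $X$ agrees with $I$, and $X_i(0)=0$ unless $I$ sets $X_i^0$.
\item[SDE2.] $X_i$ is left-continuous at $t>0$ unless $I$ sets $X_i^t$.
\item[SDE3.] If $(s,s')$ is intervention-constant with set $J$ of free
coordinates, then $X_J$ is continuous on $[s,s')$, and for $t\in[s,s')$,
\begin{equation}\label{eq:mart}
\begin{gathered}
X_J(t)-X_J(s)-\int_s^t b_J(X(t'))\,dt'\quad\text{is an $(\F_t)$-martingale}\\
\text{with covariation}\quad\int_s^t a_J(X(t'))\,dt'.
\end{gathered}
\end{equation}
\end{description}
Other initial states are obtained by intervening at time $0$. By the theorem of
\citet{SV79}, the martingale problem \eqref{eq:mart} has exactly one solution
law for each starting time and state, since the coefficients are bounded and
continuous and $a_J$ is positive definite. So SDE1--SDE3 determine the law of
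$X$ under every allowed intervention.

\begin{definition}\label{def:rep}
A \emph{Markovian representation} of $(a,b)$ consists of a GSEM with unique
outcomes, a separable probability space structure on its contexts, and a single
filtration $(\F_t)$ relative to which the outcome of each $I\in\I$ obeys $(a,b)$
under $I$. Here \emph{separable} means that the $\sigma$-algebra is countably
generated up to null sets.
\end{definition}

The important requirement is that one filtration serves for all interventions.
Since $\F_t$ contains the pasts under all interventions, SDE3 says that these
give no extra information about the future under $I$. This holds in a
discrete-time SEM with independent errors, with $\F_t$ generated by the errors
up to time $t$. We do not require that the context actually split into
independent pieces, or that there be any equations.

If we drop the common filtration and ask only for the right law under each
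intervention, then a recursive GSEM always exists (see
Appendix~\ref{app:restart}). What is at stake is therefore the ``cross-world''
independence that distinguishes models with independent errors from weaker
counterfactual models \citep{RR11}.

\subsection{A criterion}

A \emph{start} is a triple $\theta=(J,s,x)$, where $J\subseteq\{1,\dots,n\}$,
$s\in[0,T]$, and $x\in\RR^n$. It describes the experiment of putting the system
in state $x$ at time $s$ and releasing only the coordinates in $J$. A continuous
path \emph{fits} $\theta$ if it equals $x$ on $[0,s]$ and its coordinates
outside $J$ are constant. A \emph{$\theta$-process} relative to $(\F_t)$ is an
adapted process whose paths fit $\theta$ and that satisfies \eqref{eq:mart} on
$[s,T]$. We write $P_\theta$ for its law. Define
\[
\dd(\theta,\theta')=\inf\ \E\min\Big(1,\ \sup_{t\le T}|X(t)-X'(t)|\Big),
\]
where the infimum is over all \emph{joint realizations}, that is, all pairs
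consisting of a $\theta$-process $X$ and a $\theta'$-process $X'$ relative to a
common filtration. This is an adapted Wasserstein distance between $P_\theta$
and $P_{\theta'}$. It is a pseudometric on the set $\Theta$ of starts.

\begin{theorem}\label{thm:criterion}
For every diffusion system, the following are equivalent:
\begin{enumerate}
\item[(a)] it has a Markovian representation;
\item[(b)] it has a Markovian representation whose GSEM is recursive;
\item[(c)] $(\Theta,\dd)$ is separable.
\end{enumerate}
\end{theorem}

A representation has to couple uncountably many experiments. The theorem says
that it is enough to know how well they can be coupled in pairs.

\section{The threshold}
\label{sec:threshold}

We now turn the criterion into a condition on the coefficients.

\begin{theorem}\label{thm:positive}
Let $(a,b)$ be a diffusion system. If
$\sup_{|x-y|\le r}|a(x)-a(y)|=o(\sqrt r)$ as $r\to0$, then $(a,b)$ has a
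recursive Markovian representation.
\end{theorem}

No assumption on the drift is needed beyond the standing ones. The assumption on
$a$ cannot be relaxed to $O(\sqrt r)$.

\begin{example}\label{ex:dose}
A particle $Y\in\RR^\ell$ diffuses through a rough medium, and a dose $Q$ raises
its mobility by the same amount everywhere. Take either $\ell=2$ and
$\alpha=1/2$, or $\ell=1$ and $0<\alpha<1/2$. Let
\[
w(t)=\sum_{k\ge0}2^{-k\alpha}\cos(2^kt),\qquad
\sigma(y)=K+\sum_{i=1}^{\ell}w(y_i),
\]
where $K$ is large enough that $\sigma\ge1$. The system has $1+\ell$ coordinates
$(q,y)$, drift $0$, and diffusion matrix
\[
a(q,y)=\diag\big(1,\ (\sigma(y)+\bar q)^2\,\Id_\ell\big),\qquad
\bar q=\min(1,\max(0,q)).
\]
This matrix is diagonal, uniformly elliptic, and H\"older with exponent
$\alpha$. Let $I_q$ be the intervention that holds $Q$ at $q$ throughout
$[0,T]$. The law of $Y$ under $I_q$ depends continuously on $q$, by tightness
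and uniqueness for the martingale problem.
\end{example}

\begin{theorem}\label{thm:negative}
For each system in Example~\ref{ex:dose} and each $T>0$, there is $\delta>0$
with the following property. If $0\le q<q'\le\delta$, and $Y$ and $Y'$ obey the
system under $I_q$ and $I_{q'}$ relative to a common filtration, then
\[
\Pr\big(|Y(T)-Y'(T)|\ge\delta\big)\ge\delta .
\]
Consequently, the system has no Markovian representation.
\end{theorem}

To see where the square root comes from, take $\ell=2$, and suppose that the two
particles are at distance $r$. Their mobilities typically differ by about
$r^\alpha$. However their noises are correlated, the difference $Y'-Y$ then
receives noise of variance at least about $r^{2\alpha}$ in the direction
perpendicular to itself. By It\^o's formula, this increases the distance at rate
about $r^{2\alpha}/r$. For $\alpha=1/2$, the rate does not vanish with $r$. Any
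difference in dose keeps the particles from merging, and so they move apart at a
rate that does not depend on how small that difference is.

Separability of the contexts is a weak assumption here. Suppose instead that
$Y(T)$ under $I_q$ is a jointly measurable function of $q$ and the context, as
we would want if the dose were chosen at random. Then these random variables are
all measurable with respect to one countably generated $\sigma$-algebra, and we
get the same contradiction.

\section{Recovering equations}
\label{sec:equations}

The models given by Theorem~\ref{thm:positive} are assembled from countably many
couplings, and have no recognizable mechanisms. With slightly more regularity we
can have one equation for each coordinate, so that an intervention simply
deletes equations. We write $\Sigma_i$ for the $i$th row of a matrix $\Sigma$.

\begin{theorem}\label{thm:equations}
Let $(a,b)$ be a diffusion system in which $a$ is H\"older with exponent
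$\alpha>1/2$ and $b$ is H\"older with exponent $\beta>0$. There are $m$ and a
bounded H\"older function $\Sigma:\RR^n\to\RR^{n\times m}$ with
$\Sigma\Sigma^\top=a$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $W$ be an $m$-dimensional Brownian motion relative to a complete
filtration $(\F_t)$. For every $J$ and $s$, every $\F_s$-measurable initial
value $X_J(s)$, and all progressively measurable inputs $X_i$, $i\notin J$, the
equations
\begin{equation}\label{eq:sde}
dX_i=b_i(X)\,dt+\Sigma_i(X)\,dW,\qquad i\in J,
\end{equation}
have an almost surely unique continuous adapted solution on $[s,T]$.
\item[(b)] The system has a recursive Markovian representation whose contexts
are the paths of $W$, and in which the outcome of each intervention almost
surely solves \eqref{eq:sde} on its intervention-constant intervals.
\item[(c)] If $a$ is diagonal, then distinct equations use disjoint sets of
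components of $W$, and $\Sigma_i(x)$ is a function of $x_i$ and $a_{ii}(x)$.
\end{enumerate}
\end{theorem}

The construction is short. Choose $\xi$ with $1<\xi<\min(2\alpha,1+\beta)$; we
take H\"older exponents to be at most $1$, so $\xi<2$. We need a curve
$v:\RR\to\RR^{m_0}$ and constants $c,C>0$ such that
\begin{equation}\label{eq:snowflake}
|v(t)|^2=\lambda,\qquad
c\,|t-t'|^\xi\le|v(t)-v(t')|^2\le C\,|t-t'|^\xi\quad\text{for }|t-t'|\le1 .
\end{equation}
\citet{Assouad83} showed that a doubling metric space, with its metric raised to
any power in $(0,1)$, has a bi-Lipschitz embedding in some Euclidean space.
Apply this to the circle $\RR/2\mathbb Z$ with the power $\xi/2$. Scale the
resulting curve $v_0$ so that $|v_0|^2\le\lambda/2$, and append the coordinate
$(\lambda-|v_0|^2)^{1/2}$. This gives $v$. Now let $S=(a-\lambda\,\Id)^{1/2}$,
which is H\"older with exponent $\alpha$. Our equations are
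\begin{equation}\label{eq:explicit}
dX_i=b_i(X)\,dt+S_i(X)\,dW^0+v(X_i)\cdot dW^i ,
\end{equation}
where $W=(W^0,W^1,\dots,W^n)$, $W^0$ has dimension $n$, and each of the others
has dimension $m_0$. This defines $\Sigma$. Clearly $\Sigma\Sigma^\top=a$, and
(c) holds.

In any single run, the last term of \eqref{eq:explicit} is just a Brownian
motion of variance $\lambda$. Its roughness matters only when two runs are
compared. If they differ by $z$, the last term shakes each $z_i$ with variance
of order $|z_i|^\xi$. This noise switches off at $z_i=0$, so it produces no
drift in $\sum_i|z_i|$, and a negative drift in any strictly concave function of
that sum. For small $z$, the negative drift outweighs the effects of $S$ and
$b$.

\citet{PH21} point out that the graphical tools for SEMs are not available for
GSEMs in general. \citet{BM26} recover a $\sigma$-separation Markov property and
a do-calculus for SDEs with nondegenerate noise that are \emph{essentially
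uniquely solvable}, a condition that they verify under Lipschitz assumptions.
For \eqref{eq:sde} with a fixed initial state, the condition for a set $J$ is
the following. There is a single measurable map $G_J$ on pairs of paths such
that, for all c\`adl\`ag inputs $X_{J^c}$ adapted to the completed filtration of
$W$, the process $G_J(X_{J^c},W)$ is the almost surely unique adapted solution.

\begin{corollary}\label{cor:solvable}
Under the assumptions of Theorem~\ref{thm:equations}, the equations
\eqref{eq:explicit} are essentially uniquely solvable with respect to every $J$.
\end{corollary}

So these graphical tools apply to \eqref{eq:explicit}. If $a$ is diagonal, then
by (c) the graph is the one that we would read off from $(a,b)$, apart from
self-loops: there is an edge from $j$ to $i$ exactly when $b_i$ or $a_{ii}$
depends on $x_j$, and there are no bidirected edges.

Finally, the condition $\alpha>1/2$ is needed in Theorem~\ref{thm:equations}(a)
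even when there are no inputs.

\begin{corollary}\label{cor:sharp}
Let $\sigma$ be as in Example~\ref{ex:dose}, with $\ell=2$ and $\alpha=1/2$. For
every $m$ and every continuous $\Sigma:\RR^2\to\RR^{2\times m}$ with
$\Sigma\Sigma^\top=\sigma^2\,\Id$, pathwise uniqueness fails for
$dY=\Sigma(Y)\,dW$.
\end{corollary}

\section{Related work}
\label{sec:related}

\paragraph{Causal models in continuous time.}
\citet{HS14} define interventions on SDEs and show, for Lipschitz equations,
that their effects on the law are determined by the generator. \citet{BM26}
develop the graphical theory. Both start from the equations. We start from the
laws and ask whether any model exists. This is the question that \citet{GR01}
asked in discrete time. It has recently been treated for counting processes
under a given treatment regime (arXiv:2612.07370, Theorem~4). Our obstruction
concerns a continuum of interventions taken together.

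\paragraph{Couplings.}
Adapted Wasserstein distances between diffusions are studied by \citet{BT19} and
\citet{BKR22}. The latter show that, on equi-Lipschitz families of scalar SDEs,
the distance induces the topology of weak convergence.
Theorem~\ref{thm:negative} gives a uniformly elliptic H\"older family on which
it induces the discrete topology. The proof of Theorem~\ref{thm:criterion}
combines the standard gluing of such couplings with a simultaneous Skorokhod
representation, in the spirit of \citet{BD83}; see \citet{BPS24} for an adapted
Skorokhod theorem in discrete time. The idea that pairwise couplings decide
whether a global representation exists also underlies Vershik's criterion for
standard filtrations \citep{ES01}. The coupling used for
Theorem~\ref{thm:positive} is the reflection coupling of \citet{LR86}. We apply
it to one part of the noise, as do \citet{PW06}, and switch it off near the
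diagonal, as does \citet{Eberle16}.

\paragraph{Pathwise uniqueness.}
\citet{Barlow82} used rough coefficients to give nondegenerate one-dimensional
SDEs, with any H\"older exponent below $1/2$, that have no strong solution.
Example~\ref{ex:dose} follows his idea of forcing nearby diffusions apart. We
need a lower bound that holds for every joint realization, and a second
dimension to reach the exponent $1/2$. The multidimensional Yamada--Watanabe
theorem of \citet{GM13} requires the rough coefficient in each equation to
depend only on that equation's own coordinate. In Theorem~\ref{thm:equations},
$a$ may depend roughly on all coordinates, but the conclusion is about a square
root that we choose, and not a prescribed one. It is well known that spatially
rough noise can make trajectories coalesce \citep{Harris84,LJR04}, and
\citet{Prokaj13} showed that additional noise can restore pathwise uniqueness in
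one dimension. The last step of our proof of Lemma~\ref{lem:stability} uses the
smoothing functions of \citet{YW71}.

\section{Conclusion}

For the diffusion systems considered here, a probability on contexts gives a
Markovian counterfactual semantics well beyond the Lipschitz case, but not
always. Separability of the adapted distance decides the matter for each system.
In terms of the modulus of continuity of $a$, the guarantee holds for
$o(\sqrt r)$ and fails for $O(\sqrt r)$. When a representation exists, it can be
taken to be a recursive GSEM, so notions defined for GSEMs, such as actual
cause, apply to it.

We have not shown that representations are unique, and different ones may give
different answers to counterfactual questions. We also leave open whether
equations as in Theorem~\ref{thm:equations} exist for every system covered by
Theorem~\ref{thm:positive}.

\appendix

\section{Building a GSEM from paths}
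\label{app:restart}

Both of our positive constructions first produce paths for the starts, and then
assemble them as follows. Suppose that for every $k\ge1$, start
$\theta=(J,s,x)$, and context $\uu$, we have a path $\Phi_k(\theta,\uu)$ that
fits $\theta$. Suppose that it is measurable in $(x,\uu)$ for each $k$, $J$, and
$s$.

Given $I$, choose $0=t_0<\dots<t_l=T$ so that each $(t_j,t_{j+1})$ is
intervention-constant, with set $J_j$ of free coordinates. We go through these
times in order, keeping track of a \emph{current path}. Let $y_j$ be the value
of the current path when we reach $t_j$, with $y_0=0$.
\begin{enumerate}
\item Obtain $X(t_j)$ by overwriting $y_j$ with the values that $I$ sets at time
$t_j$. If $j=l$, stop.
\item Obtain $y_j^+$ by overwriting $X(t_j)$ with the values at which $I$ holds
coordinates during $(t_j,t_{j+1})$.
\item If $j>0$, $y_j^+=y_j$, and $J_j=J_{j-1}$, keep the current path. Otherwise
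\emph{restart}: if this is the $k$th restart, the current path becomes
$\Phi_k((J_j,t_j,y_j^+),\uu)$.
\item Let $X$ equal the current path on $(t_j,t_{j+1})$.
\end{enumerate}

\begin{lemma}\label{lem:restart}
This defines a recursive GSEM with measurable outcomes that satisfy SDE1 and
SDE2. The outcomes obey $(a,b)$ relative to a complete filtration $(\F_t)$
provided that the following holds for all $I$, $k$, and $j$.
\begin{description}
\item[$(*)$] If $y_j^+$ and the event that the $k$th restart occurs at $t_j$ are
$\F_{t_j}$-measurable, then on this event the new current path is adapted and
satisfies \eqref{eq:mart} from time $t_j$ on.
\end{description}
\end{lemma}

\begin{proof}
Inserting a time into an intervention-constant interval causes no restart. Any
two lists of times have a common refinement, so the outcome does not depend on
the list. Measurability, SDE1, and SDE2 are immediate. To compare two
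interventions, use a list that works for both and contains $t$. The value
$X_i(t)$ is computed from the part of $I$ before $t$ and the value, if any, that
$I$ gives to $X_i^t$. This is acyclicity. Setting $X_i^t$ to the value that it
already has changes none of the four steps. This is composition.

Given $(*)$, induction on $j$ shows that $X$ is adapted, and that $y_j^+$ and
all decisions to restart up to time $t_j$ are $\F_{t_j}$-measurable. So there is
a finite $\F_{t_j}$-measurable partition of the contexts, on each cell of which
$X$ follows one of the paths in $(*)$ during $(t_j,t_{j+1})$. This gives SDE3 on
$(t_j,t_{j+1})$. Every intervention-constant interval has this form for some
list.
\end{proof}

In particular, write the kernel $\theta\mapsto P_\theta$ as a measurable
function of $\theta$ and a uniform random number, and use an independent random
number for each $k$. The resulting recursive GSEM has the right law under every
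intervention, as claimed after Definition~\ref{def:rep}. There is no reason for
it to be Markovian.

\section{Proofs}

Throughout, $c$ and $C$ denote positive constants that may change from line to
line. We use the Euclidean norm for matrices, and write $A:B=\tr(A^\top B)$.

\subsection{The criterion}

Write $X_{\le t}$ for the restriction of $X$ to $[0,t]$. An adapted process $X$
is a $\theta$-process relative to $(\F_t)$ if and only if it has law $P_\theta$
and, for each $t$, it is conditionally independent of $\F_t$ given $X_{\le t}$.
Indeed, the conditional law of the future of a $\theta$-process given $\F_t$
solves the martingale problem from the current state, and so is determined by
that state. Conversely, conditional independence transfers the martingale
properties in \eqref{eq:mart} from the filtration of $X$ to $(\F_t)$.

\begin{lemma}\label{lem:glue}
Label each vertex of a countable rooted forest by a start, and each edge by a
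joint realization of the starts at its ends. Then there are processes, one for
each vertex, that have the prescribed joint law on every edge, and each of which
is a process for its start relative to the filtration that they generate
together.
\end{lemma}

\begin{proof}
Add the vertices one at a time, each after its parent. A root gets a process
independent of all the earlier ones, which clearly preserves the conclusion.
Otherwise, let $\mathbf X$ be the family built so far and let $X$ be the process
at the parent. Given $\mathbf X$, draw the new process $Y$ from its conditional
law given $X$ in the prescribed joint realization.

In that realization, the conditional law of $Y_{\le t}$ given $X$ depends only
on $X_{\le t}$. Hence $Y_{\le t}$ is conditionally independent of $\mathbf X$
given $\mathbf X_{\le t}$. So adding $Y_{\le t}$ to the filtration does not
change the conditional law of any old process. In particular, the law of $X$
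given $(\mathbf X_{\le t},Y_{\le t})$ depends only on $X_{\le t}$. Also, the law
of $Y$ given $(X,\mathbf X_{\le t},Y_{\le t})$ depends only on $(X,Y_{\le t})$.
These two facts show that the law of $Y$ given $(\mathbf X_{\le t},Y_{\le t})$
is its law given $(X_{\le t},Y_{\le t})$, which depends only on $Y_{\le t}$.

This proves the claim at each finite stage. It extends to the whole family by a
monotone class argument.
\end{proof}

Applied to a path with three vertices, the lemma gives the triangle inequality
for $\dd$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (b) implies (a).

Suppose that (a) holds. Given $\theta=(J,s,x)$, intervene to set the state at
time $s$ to $x$ and to hold the coordinates outside $J$ at these values on
$[s,T]$. Replace the part of the outcome before $s$ by $x$. The result is a
$\theta$-process $X_\theta$ relative to the filtration of the representation.
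Thus
\[
\dd(\theta,\theta')\le\E\min\big(1,\sup_t|X_\theta(t)-X_{\theta'}(t)|\big).
\]
On a separable probability space, the random elements of $C([0,T],\RR^n)$ form a
separable space for the pseudometric on the right. So does every subset of them,
and (c) follows.

Now suppose that (c) holds. Fix $J$, and give the starts with this $J$ the
metric
\[
\dd^+(\theta,\theta')=\dd(\theta,\theta')+|s-s'|+|x-x'|.
\]
It is separable, being induced from a product of separable spaces. Let
$\theta_1,\theta_2,\dots$ be dense. The function $\dd(\cdot,\theta_i)$ is lower
semicontinuous in $(s,x)$. Indeed, along a convergent sequence of starts, joint
realizations are tight because $a$ and $b$ are bounded, and their weak limits
are joint realizations because $a$ and $b$ are also continuous. Hence
\[
\pi_h(\theta)=\min\{i:\dd^+(\theta,\theta_i)\le2^{-h}\}
\]
is a Borel function of $(s,x)$.

Form the forest of all sequences $(\pi_1(\theta),\dots,\pi_h(\theta))$, ordered
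by extension, and label such a sequence by $\theta_{\pi_h(\theta)}$. The labels
of a vertex of length $h\ge2$ and of its parent are at distance at most
$3\cdot2^{-h}$. Put on this edge a joint realization whose cost, in the
definition of $\dd$, is at most $4\cdot2^{-h}$. Take the union of these forests
over $J$, and apply Lemma~\ref{lem:glue}. Let $X_{\theta,h}$ be the process at
$(\pi_1(\theta),\dots,\pi_h(\theta))$.

The costs are summable. So for each $\theta$, the processes $X_{\theta,h}$
almost surely converge uniformly as $h\to\infty$. Their labels converge to
$\theta$ in $(s,x)$, so the limit fits $\theta$. Since $a$ and $b$ are bounded
and continuous, the martingale properties pass to the limit. Thus the limit is a
$\theta$-process relative to the completed filtration of the forest. Let
$\Phi(\theta)$ be this limit if it exists and fits $\theta$, and the constant
path $x$ otherwise. It is jointly measurable in $(s,x)$ and the paths in the
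forest.

Let a context consist of countably many independent copies of the forest of
processes. This probability space is separable. Let $(\F_t)$ be the completed
filtration generated by all the copies, and define $\Phi_k$ from the $k$th copy.
It remains to check $(*)$. The event that the $k$th restart occurs at $t_j$, and
the value of $y_j^+$ on that event, depend only on the first $k-1$ copies.
Condition on all copies other than the $k$th. By Fubini's theorem, the new
current path is almost surely the limit of the corresponding $X_{\theta,h}$, so
it is adapted from time $t_j$ on. Moreover, it satisfies \eqref{eq:mart}
relative to the filtration generated by the past of the $k$th copy and the whole
of the other copies. Up to null sets, this filtration contains $(\F_t)$. So
$(*)$ holds, and Lemma~\ref{lem:restart} gives (b).
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
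Fix $J$, which we may assume to be nonempty. By Theorem~\ref{thm:criterion}, it
suffices to show that $\dd((J,s,x),(J,s',x'))\to0$ as $|s-s'|+|x-x'|\to0$. Let
$S=(a_J-\lambda\,\Id)^{1/2}$. The matrix square root is Lipschitz on matrices
that are at least $\lambda\,\Id$, so $S$ has a modulus of continuity
$\omega(r)=o(\sqrt r)$. Let $\omega_b$ be the modulus of continuity of $b$.

Fix a small $\rho>0$, and assume that $s\le s'$ and $|x-x'|\le\rho$. Run $X$
alone until time $s'$. From then on, put $Z=X_J-X'_J$, $r=|Z|$, and $e=Z/r$. Let
$g=g(r)\in[0,1]$ be continuous, with $g=0$ for $r\le\rho$ and $g=1$ for
$r\ge2\rho$. Take a weak solution of
\begin{align*}
dX_J&=b_J(X)\,dt+S(X)\,dW+\sqrt\lambda\,\big(g\,dB^1+\sqrt{1-g^2}\,dB^2\big),\\
dX'_J&=b_J(X')\,dt+S(X')\,dW
+\sqrt\lambda\,\big(g\,(\Id-2ee^\top)\,dB^1+\sqrt{1-g^2}\,dB^2\big),
\end{align*}
where $W,B^1,B^2$ are independent Brownian motions. One exists because the
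coefficients are bounded and continuous. Each of the two brackets is the
increment of a Brownian motion independent of $W$, so this is a joint
realization. The covariation of $Z$ has density
\[
D=(S(X)-S(X'))(S(X)-S(X'))^\top+4\lambda g^2ee^\top .
\]

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1/2]$ and $\chi=1$
on $[1,\infty)$. Define $F$ on $[0,1/9]$ by
\[
F(0)=0,\qquad F'(r)=\chi(r/\rho)\,\big(1-\tfrac32\sqrt r\big).
\]
Then $0\le F'\le1$ and $(r-\rho)/2\le F(r)\le r$. The drift of $F(|Z|)$ is
\[
F'(r)\,e\cdot(b_J(X)-b_J(X'))+\tfrac12F''(r)\,e\cdot De
+\frac{F'(r)}{2r}\,(\tr D-e\cdot De).
\]
If $r\ge2\rho$, then $|X-X'|\le2r$, and the drift is at most
\[
2\sup|b|-\tfrac32\lambda r^{-1/2}+\omega(2r)^2/(2r).
\]
This is negative for $r\le r_0$, where $r_0\le1/9$ does not depend on $\rho$. If
$r<2\rho$, then $|X-X'|\le3\rho$. Here $F''\le C/\rho$ and $F'/r\le2/\rho$, and
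$F''\le0$ wherever $g\ne0$. So the drift is at most
\[
\varepsilon(\rho)=\omega_b(3\rho)+C\omega(3\rho)^2/\rho,
\]
which tends to $0$ with $\rho$. For $2\rho<r_1\le r_0$, stopping when $|Z|$
reaches $r_1$ gives
\[
\Pr\Big(\sup_{s'\le t\le T}|Z(t)|\ge r_1\Big)
\le\Pr\big(|Z(s')|>\rho\big)+\frac{2(\rho+T\varepsilon(\rho))}{r_1-\rho}.
\]
As $|s-s'|+|x-x'|\to0$, we have $\sup_{t\le s'}|X(t)-X'(t)|\to0$ in probability.
Take this limit first, then let $\rho\to0$, and finally let $r_1\to0$.
\end{proof}

\subsection{Nonexistence}

In this subsection, $\ell$, $\alpha$, $w$, and $\sigma$ are as in
Example~\ref{ex:dose}. Note that $2\alpha\le1$ and $2\alpha<\ell$. Splitting the
series for $w$ at $2^k\approx1/|h|$ shows that $|w(t+h)-w(t)|\le C|h|^\alpha$.
We need a lower bound that holds somewhere near every point.

\begin{lemma}\label{lem:rough}
There are $\kappa,R>0$ such that, for all $y\in\RR^\ell$, $|z|\le1$, and
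$\eta>0$, there is $y^*$ with $|y^*-y|\le R|z|$ and
\[
|\sigma(y^*+z)-\sigma(y^*)+\eta|\ge\kappa\,(|z|^\alpha+\eta).
\]
\end{lemma}

\begin{proof}
We may assume that $z\ne0$. Let $h=z_i$ be a coordinate of largest absolute
value, and put $g(t)=w(t+h)-w(t)$. Choose $k\ge0$ with $1/2<2^k|h|\le1$. Fix a
complex Schwartz function $\psi$ such that
$\int\psi(p)e^{\mathrm i\nu p}\,dp$ equals $1$ at $\nu=1$ and vanishes for
$\nu\notin(1/2,2)$. Only one term of the series contributes to the following
integral:
\[
\Big|\int\big(g(y_i+2^{-k}p)-g(y_i)\big)\psi(p)\,dp\Big|
=\tfrac12\,2^{-k\alpha}\,\big|e^{\mathrm i2^kh}-1\big|\ge c|h|^\alpha .
\]
Since $|g|\le C|h|^\alpha$, we can fix $R$ so that the range $|p|>R/2$
contributes at most half of this lower bound. Hence there is $t$ with
$|t-y_i|\le R|h|$ and $|g(t)-g(y_i)|\ge c|h|^\alpha$.

Thus, as we move only the $i$th coordinate of $y$, the function
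$\sigma(\cdot+z)-\sigma(\cdot)+\eta$ takes two values that differ by at least
$c|z|^\alpha$. One of them has absolute value at least $c|z|^\alpha/2$. The same
value is at least $\eta-C|z|^\alpha$. A suitable convex combination of the two
bounds gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $0\le q<q'\le1$ and $\eta=q'-q$. No constant below depends on $q$, $q'$, or
the joint law of $Y$ and $Y'$. We may assume that the filtration satisfies the
usual conditions. Put
\[
Z=Y'-Y,\qquad r=(|Z|^2+\eta^{2/\alpha})^{1/2},\qquad
\Delta=\sigma(Y')-\sigma(Y)+\eta .
\]
Then $Z$ is a martingale whose covariation has a bounded density $D$. The
Kunita--Watanabe inequality, applied to $e\cdot Y$ and $e\cdot Y'$ for unit
vectors $e$, gives $D\ge\Delta^2\,\Id$.

As a function of $Z$, the quantity $r^{2-2\alpha}$ is smooth and convex, and its
Laplacian is
\[
(2-2\alpha)\,r^{-2\alpha}\big(\ell-2\alpha|Z|^2/r^2\big)
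\ge(\ell-2\alpha)\,r^{-2\alpha}.
\]
Let $H=\Delta^2r^{-2\alpha}+\tr D$. It\^o's formula for $r^{2-2\alpha}$ and for
$r^2$ gives
\begin{equation}\label{eq:upper}
\E\int_0^TH\,dt\le C\,\E\big(r(T)^{2-2\alpha}+r(T)^2\big).
\end{equation}
We bound the left side from below on short blocks of time.

Let $r_0=\min(1,\sqrt{T/2})$. Let $\tau$ be a stopping time, and write
$\rho=r(\tau)$. We claim that, on the event $\{\tau\le T/2,\ \rho\le r_0\}$,
\begin{equation}\label{eq:block}
\E\Big[\int_\tau^{\tau+\rho^2}H\,dt\ \Big|\ \F_\tau\Big]\ge c\rho^2 .
\end{equation}
Until the claim is proved, all probabilities are conditional on $\F_\tau$.

We have $\rho^\alpha\le|Z(\tau)|^\alpha+\eta$. By Lemma~\ref{lem:rough} and
continuity, there is a rational point $y^*$ within $(R+1)\rho$ of $Y(\tau)$ at
which $|\sigma(y^*+Z(\tau))-\sigma(y^*)+\eta|\ge\kappa\rho^\alpha/2$. Take the
first one in a fixed enumeration, so that $y^*$ is $\F_\tau$-measurable. Since
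$\sigma$ is H\"older, there is a constant $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:good}
|Y-y^*|\le\gamma\rho\ \text{ and }\ |Z-Z(\tau)|\le\gamma\rho
\quad\text{imply}\quad|\Delta|\ge\kappa\rho^\alpha/4 .
\end{equation}
In this situation $r\le2\rho$, and so $H\ge\kappa^2/32$.

Let $E$ be the event that $|Y-y^*|\le\gamma\rho$ throughout
$[\tau+t_0\rho^2,\tau+2t_0\rho^2]$, where $t_0\le1/2$ is a constant to be
chosen. Write $dY=(\sigma(Y)+q)\,dB$ for a Brownian motion $B$. By Girsanov's
theorem, there is a measure $\widetilde\Pr$ under which $Y$ acquires the
constant drift $(y^*-Y(\tau))/(t_0\rho^2)$ during $[\tau,\tau+t_0\rho^2]$. Since
$\sigma\ge1$, the integral of the squared drift given to $B$ is at most
$L=(R+1)^2/t_0$. So the density of $\widetilde\Pr$ has second moment at most
$e^L$. Under $\widetilde\Pr$, the martingale part of $Y$ over
$[\tau,\tau+2t_0\rho^2]$ has second moment at most $Ct_0\rho^2$. By Doob's
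inequality we can fix $t_0$ so that $\widetilde\Pr(E)\ge1/2$. The
Cauchy--Schwarz inequality then gives $\Pr(E)\ge p$, where $p=e^{-L}/4$.

If $\E\int_\tau^{\tau+\rho^2}\tr D\,dt\ge p\gamma^2\rho^2/2$, then
\eqref{eq:block} holds. If not, Doob's inequality shows that $|Z-Z(\tau)|$
exceeds $\gamma\rho$ during the block with probability at most $p/2$. Then, with
probability at least $p/2$, the hypotheses of \eqref{eq:good} hold for a time
$t_0\rho^2$. So \eqref{eq:block} holds in this case too.

Now let $\tau_0=0$ and $\tau_{k+1}=\tau_k+r(\tau_k)^2$. Stop at the first index
$k^*$ for which $\tau_{k^*}>T/2$ or $r(\tau_{k^*})>r_0$. This index is bounded,
since $r^2\ge\eta^{2/\alpha}$, and $\tau_{k^*}\le T$. Summing \eqref{eq:block}
and applying Doob's inequality to the submartingale $r^2$, we get
\[
\E\int_0^TH\,dt\ge c\,\E\tau_{k^*}
\ge\frac{cT}{2}\Pr\Big(\sup_{t\le T}r(t)\le r_0\Big)
\ge\frac{cT}{2}\Big(1-\frac{\E\,r(T)^2}{r_0^2}\Big).
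\]
With \eqref{eq:upper}, this gives $\E(r(T)^{2-2\alpha}+r(T)^2)\ge c$. Also
$\E\,r(T)^4\le C$, because $D$ is bounded. Hence, for $\delta\le1/2$,
\[
c\le4\delta+C\Pr\big(r(T)\ge2\delta\big)^{1/2}.
\]
So we can fix $\delta>0$ such that $\Pr(r(T)\ge2\delta)\ge\delta$. If
$\eta\le\delta$, then $r\le|Z|+\delta$, and the first assertion follows.

The starts corresponding to the interventions $I_q$, $0\le q\le\delta$, are
therefore uncountably many points at mutual $\dd$-distance at least $\delta^2$.
By Theorem~\ref{thm:criterion}, there is no Markovian representation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For $0<\eta\le\delta$, take a weak solution, started at $0$, of
\[
dY=\Sigma(Y)\,dW,\qquad dY'=\big(1+\eta/\sigma(Y')\big)\Sigma(Y')\,dW .
\]
The coefficients are bounded and continuous. By Theorem~\ref{thm:negative} with
$q=0$ and $q'=\eta$, the closed event $\{|Y(T)-Y'(T)|\ge\delta\}$ has
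probability at least $\delta$. The laws of $(Y,Y',W)$ are tight. In a weak limit
as $\eta\to0$, both $Y$ and $Y'$ solve $dY=\Sigma(Y)\,dW$ with the same Brownian
motion, and the event still has probability at least $\delta$.
\end{proof}

\subsection{The equations}

Let $\Sigma$ be given by \eqref{eq:explicit}, and let $\Sigma_J$ consist of its
rows in $J$. Call $X$ a \emph{solution with error $\delta$} on $[s,T]$ if $X_J$
is continuous and adapted, and
\[
dX_J=(b_J(X)+e_1)\,dt+(\Sigma_J(X)+e_2)\,dW
\]
for progressively measurable $e_1,e_2$ with $|e_1|,|e_2|\le\delta$.

\begin{lemma}\label{lem:stability}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If
$X$ and $X'$ are solutions with error $\delta$ that have the same $J$, $s$, and
$W$, the same initial value, and the same inputs outside $J$, then
\[
\Pr\Big(\sup_{s\le t\le T}|X(t)-X'(t)|\ge\varepsilon\Big)\le\varepsilon .
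\]
The number $\delta$ does not depend on $J$, $s$, the initial value, or the
inputs.
\end{lemma}

\begin{proof}
Let $x,x'\in\RR^n$ agree outside $J$, and let $z=x_J-x'_J$ and $r=|z|\le1$. For
a function $f$ on $\RR^J$, define
\[
\LL f=(b_J(x)-b_J(x'))\cdot\nabla f(z)+\tfrac12\,D:\nabla^2f(z),
\]
where $D=(\Sigma_J(x)-\Sigma_J(x'))(\Sigma_J(x)-\Sigma_J(x'))^\top$. By
\eqref{eq:snowflake} and \eqref{eq:explicit},
\begin{equation}\label{eq:D}
D=D^0+\diag(d_i),\qquad D^0\ge0,\qquad\tr D^0\le Cr^{2\alpha},\qquad
c|z_i|^\xi\le d_i\le C|z_i|^\xi .
\end{equation}
In particular, $\tr D\le Cr^\xi$. We construct a function that is comparable to
$r$ and on which $\LL$ is nonpositive.

\medskip\noindent\emph{Step 1: rounding the corners of the $\ell^1$ norm.}
Fix $\kappa$ with $1<\kappa<1+2\alpha-\xi$. For $z\ne0$, let
\[
\rho=r^\kappa,\qquad N_i=(z_i^2+\rho^2)^{1/2},\qquad N=\sum_{i\in J}N_i .
\]
Then $N$ is smooth away from $0$, and $r\le N\le2nr$. Let $u_i$ be the $i$th
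unit vector and let $p_i=\rho u_i-z_i\nabla\rho$. Differentiating gives
\[
\nabla N_i=\frac{z_iu_i+\rho\nabla\rho}{N_i},\qquad
\nabla^2N_i=\frac{p_ip_i^\top}{N_i^3}+\frac{\rho}{N_i}\nabla^2\rho .
\]
We have $|\nabla\rho|=\kappa r^{\kappa-1}$, $|\nabla^2\rho|\le Cr^{\kappa-2}$,
and $z_i^2/N_i^3\le1/\rho$. Since
$p_i\cdot Dp_i\le2\rho^2D_{ii}+2z_i^2|\nabla\rho|^2\tr D$, it follows that
\[
D:\nabla^2N_i\le\frac{2\rho^2D_{ii}}{N_i^3}+Cr^{\kappa-2+\xi}.
\]
Next, $D_{ii}\le C(|z_i|^\xi+r^{2\alpha})$ by \eqref{eq:D}, while
\[
\frac{\rho^2|z_i|^\xi}{N_i^3}\le\rho^2N_i^{\xi-3}\le\rho^{\xi-1},\qquad
\frac{\rho^2}{N_i^3}\le\frac1\rho .
\]
The gradient of $N$ is bounded, and $|b(x)-b(x')|\le Cr^\beta$. Altogether,
\[
\LL N\le C\big(r^{\kappa(\xi-1)}+r^{2\alpha-\kappa}+r^{\kappa-2+\xi}+r^\beta\big).
\]
By our choices of $\xi$ and $\kappa$, all four exponents are greater than
$\xi-1$. So there is $\gamma\in(0,1)$ such that
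\begin{equation}\label{eq:LN}
\LL N\le Cr^{\xi-1+2\gamma}.
\end{equation}

\noindent\emph{Step 2: a concave correction.}
Let $z_i$ be a coordinate of largest absolute value, so that
$|z_i|\ge r/\sqrt n$. Then $\partial_iN=z_i/N_i+O(r^{\kappa-1})$ has absolute
value at least $1/2$ when $r$ is small. By \eqref{eq:D},
\begin{equation}\label{eq:var}
cr^\xi\le d_i(\partial_iN)^2\le\nabla N\cdot D\nabla N\le Cr^\xi .
\end{equation}
Let $V=N-N^{1+\gamma}$, with $V(0)=0$. For small $r$, \eqref{eq:LN} and
\eqref{eq:var} give
\begin{align*}
\LL V&=\big(1-(1+\gamma)N^\gamma\big)\LL N
-\tfrac12\gamma(1+\gamma)N^{\gamma-1}\,\nabla N\cdot D\nabla N\\
&\le Cr^{\xi-1+2\gamma}-cr^{\xi-1+\gamma}.
\end{align*}
Hence there is $r_0>0$ such that, for $0<r\le r_0$,
\[
\LL V\le0,\qquad V\ge r/2,\qquad\nabla V\cdot D\nabla V\le Cr^\xi\le CV .
\]

\noindent\emph{Step 3: smoothing at the origin.}
For each $k$, choose a $C^2$ function $\varphi_k$ on $[0,\infty)$ that vanishes
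near $0$ and satisfies
\[
0\le\varphi_k'\le1,\qquad0\le\varphi_k''(t)\le\frac{2}{kt},\qquad
\varphi_k(t)\ge t-\frac1k .
\]
To get one, let $\varphi_k''$ be a continuous probability density that has
compact support in $(0,1/k)$ and is bounded by $2/(kt)$. This is possible
because $\int_0dt/t$ diverges. The function $f_k=\varphi_k\circ V$ is $C^2$ on
the whole ball $\{r\le r_0\}$, and there
\[
\LL f_k=\varphi_k'(V)\,\LL V+\tfrac12\varphi_k''(V)\,\nabla V\cdot D\nabla V
\le C/k .
\]

We may assume that $\varepsilon\le r_0$ and $\delta\le1$. Let $Z=X_J-X'_J$, and
let $\tau$ be the first time that $|Z|=\varepsilon$, or $T$ if there is no such
time. The errors change the drift of $Z$ and the density of its covariation by
at most $C\delta$. So It\^o's formula gives
\[
\Big(\frac\varepsilon2-\frac1k\Big)\Pr\big(|Z(\tau)|=\varepsilon\big)
\le\E f_k(Z(\tau))\le T\Big(\frac Ck+C_k\delta\Big),
\]
where $C_k$ depends on bounds for the first two derivatives of $f_k$. Choose $k$
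large, and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equations}]
We have already noted that $\Sigma\Sigma^\top=a$ and that (c) holds. Uniqueness
in (a) follows from Lemma~\ref{lem:stability}, since an exact solution has error
$\delta$ for every $\delta$.

For existence, take $\delta_h\downarrow0$ such that $\delta_h$ works for
$\varepsilon=2^{-h}$ in Lemma~\ref{lem:stability}. By mollifying, we get bounded
Lipschitz functions $b^h$ and $\Sigma^h$ that are uniformly within $\delta_h$ of
$b$ and $\Sigma$. Let $X^{(h)}$ solve \eqref{eq:sde} with these coefficients and
the given initial value and inputs. Both $X^{(h)}$ and $X^{(h+1)}$ are solutions
with error $\delta_h$. By Lemma~\ref{lem:stability} and the Borel--Cantelli
lemma, $X^{(h)}$ almost surely converges uniformly. The limit is adapted. It
solves \eqref{eq:sde}, because $b$ and $\Sigma$ are bounded and continuous. This
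proves (a).

For (b), let the contexts be the paths of $W$, with Wiener measure and the
completed Brownian filtration. Fix $J$ and $s$. View the coordinates outside $J$
as solving $dX_i=0$. The Lipschitz equations then have solutions that depend
continuously on the state $x$ at time $s$, and substituting an $\F_s$-measurable
state for $x$ gives the solution from that state \citep{Kunita90}. Extend these
solutions by $x$ before time $s$. Let $\Phi((J,s,x),\uu)$ be their uniform limit
as $h\to\infty$ if it exists and fits the start, and the constant path $x$
otherwise. By the previous paragraph, substituting an $\F_s$-measurable state
into $\Phi$ almost surely gives the solution of \eqref{eq:sde}. This solution
satisfies \eqref{eq:mart}. So $(*)$ holds with $\Phi_k=\Phi$ for all $k$, and
Lemma~\ref{lem:restart} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solvable}]
\citet[Theorem~3]{BM26} show that equations with Lipschitz coefficients of
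linear growth and a fixed initial state are essentially uniquely solvable with
respect to every set of coordinates. Let $G_J^h$ be the resulting solution map
for $(b^h,\Sigma^h)$. Let $G_J$ be the uniform limit of the $G_J^h$ where this
limit exists, and the zero path elsewhere. This map is measurable. The numbers
$\delta_h$ were chosen independently of the inputs. So the proof of
Theorem~\ref{thm:equations}(a) shows that, for every adapted c\`adl\`ag input,
$G_J(X_{J^c},W)$ is almost surely the unique solution of \eqref{eq:sde}.
\end{proof}

\end{document}
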